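# FROM FRANK-WOLFE TO INDEFINITE SADDLE POINTS: LOWER BOUNDS ON ALGEBRAIC DEGREE AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study global saddle points of a possibly indefinite quadratic Lagrangian on a product of polyhedra, in terms of the rank $r$ of its bilinear term. The saddle points form a finite union of sets defined by convex quadratic inequalities, and on polytopes this description is exact up to affine images. For rational data, a solvable problem has a rational value and a saddle point of algebraic degree at most $3^r$, which can be taken rational if $r\le1$. For each $r\ge2$ we construct a problem with integer data, in $3r+3$ variables, whose only saddle point has degree $(2^{r+1}+(-1)^r)/3$. On rational polytopes, deciding solvability is $\Delta_2^p$-complete for rank at most one and $\Sigma_2^p$-complete for every fixed rank bound $r\ge2$.

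**Keywords:** Saddle Point Problems, Frank-Wolfe Theorem, Algebraic degree, Polynomial hierarchy.

## 1 INTRODUCTION

Let $U\subset\mathbb R^m$ and $V\subset\mathbb R^n$ be nonempty polyhedra, and let
$$L(x,y)=a(x)-b(y)+\langle y,Sx\rangle, \tag{1}$$
where $a$ and $b$ are polynomials of degree at most two, not necessarily convex. The Saddle Point Problem (SPP) is
$$\text{find }(\bar x,\bar y)\in U\times V\ \text{ with }\ L(\bar x,y)\le L(\bar x,\bar y)\le L(x,\bar y)\quad\forall (x,y)\in U\times V. \tag{2}$$
We call $r=\operatorname{rank}S$ the *rank* of the problem.

A problem of rank zero consists of two quadratic programs, and the Frank-Wolfe Theorem [7] says that it is solvable when both are bounded. Sosa [17, Corollary 4.16] stated the extension to every rank: (2) is solvable exactly when
$$\inf_{x\in U}\sup_{y\in V}L(x,y)=\sup_{y\in V}\inf_{x\in U}L(x,y)\in\mathbb R. \tag{3}$$
His Lagrangians are homogeneous. One reduces (1) to that form, with the same rank, by giving each player an extra coordinate fixed at $1$.

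The Frank-Wolfe Theorem has well known improvements. The minimizers form a finite union of polyhedra [9]. For rational data one of them is rational and of polynomial size [19], and attainment holds over any ordered field [12]. Polyhedrality and rationality persist for (2) when $a$ and $b$ are convex, since (2) is then a linear complementarity problem [5].

Irrational equilibria are known in richer models. Orzech and Rinard [10] obtain large algebraic degrees in games with many players. Closest to our setting, Duguet, Harks, Schmidt and Schwarz [6] give a mixed-integer linear-quadratic game with three players, not zero-sum, whose only equilibrium involves $\sqrt2$. Irrational points can also be forced by a cubic inequality on a box [3], or by a convex sextic inequality [16]. As for complexity, existence of equilibria in integer programming games is $\Sigma_2^p$-complete [4], and the hardness of finding stationary points of quadratic min-max problems is studied in [2].

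Our objective is to determine how far the improvements of the Frank-Wolfe Theorem carry over to Sosa's setting. The threshold lies between ranks one and two.

a) The saddle points form a finite union of convex quadratic sets, which are polyhedra if $r\le1$. Conversely, every nonempty compact convex quadratic set in $\mathbb R^r$ is the set of optimal $x$ of a solvable problem of rank $r$ (Theorem 3.2 and Lemma 3.3).

b) A solvable problem with rational data has a rational value and a saddle point of degree at most $3^r$. For each $r\ge2$ there is such a problem on polytopes whose only saddle point has degree
$$D_r=\frac{2^{r+1}+(-1)^r}{3}\qquad(D_2,D_3,D_4,\ldots=3,5,11,\ldots).$$
The exact worst-case degree is $1$ for $r\le1$ and $3$ for $r=2$ (Theorems 4.2 and 4.4).

c) On rational polytopes, testing (3) is $\Delta_2^p$-complete for rank at most one, and $\Sigma_2^p$-complete for every fixed rank bound $r\ge2$ (Theorem 5.4).

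To our knowledge, no solvable problem (2) with rational data and without a rational saddle point was known. Our proofs do not rely on the equivalence of (2) and (3) for unbounded polyhedra. Two questions remain open: the base of the exponential in b), which lies between $2$ and $3$, and membership in $\Sigma_2^p$ when the rank is unrestricted.

Section 2 collects tools from parametric quadratic programming. Section 3 describes the set of saddle points. Section 4 bounds their degree and ends with an application to mixed-integer games. Section 5 treats the complexity of (3).

## 2 PRELIMINARIES

In this section, we write SPP as an Equilibrium Problem and describe the associated value function.

### 2.1 Notation and the equilibrium form

A *quadratic* is a polynomial of degree at most two. A *convex quadratic set* is the solution set of finitely many inequalities $q_i\le0$, where the $q_i$ are convex quadratics. The *degree* of a point $\xi$ is $[\mathbb Q(\xi):\mathbb Q]$, where $\mathbb Q(\xi)$ is the field generated by its coordinates. *Polynomial size* refers to binary encoding length, relative to that of the data. We use the standard size estimates for linear algebra and polyhedra [15, Chapters 3 and 10].

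A point $x$ is *optimal* if it attains the left side of (3), and similarly for $y$ and the right side. When (3) holds, the saddle points are the pairs of optimal points. On polytopes, optimal points exist by the Weierstrass Theorem.

Following [17], put $K=U\times V$. For $u=(x,y)$ and $v=(x',y')$, put
$$f(u,v)=L(x',y)-L(x,y')=\varphi(v)-\varphi(u)+\langle Mu,v\rangle,$$
where $\varphi(u)=a(x)+b(y)$ and $Mu=(S^Ty,-Sx)$. The matrix $M$ is skew-symmetric and has rank $2r$. We denote the Hessian of $\varphi$ by $A$.

A point $u\in K$ is a saddle point exactly when $f(u,\cdot)\ge0$ on $K$. This means
$$\varphi(u)\le\psi(Mu),\qquad\text{where }\ \psi(c)=\inf_{v\in K}\,[\varphi(v)+\langle c,v\rangle]. \tag{4}$$

Write $K=\{u:\langle g_i,u\rangle\le\gamma_i\ \forall i\}$, where each inequality involves only $x$ or only $y$. For a set $I$ of indices, let
$$E_I=\{u:\langle g_i,u\rangle=\gamma_i\ \forall i\in I\},\qquad K_I=K\cap E_I,\qquad Z_I=\{d:\langle g_i,d\rangle=0\ \forall i\in I\}.$$
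Let $\mathcal F$ be the family of those $I$ for which $K_I\ne\emptyset$ and $A$ is positive semidefinite on $Z_I$. Define $\psi_I$ as in (4), with $K_I$ in place of $K$.

### 2.2 Some parametric tools

The next two facts are of a classical kind (compare [9] and [14, Theorem 11.14]). We prove them in order to keep track of rationality.

**Lemma 2.1.** *If $\psi$ is finite at some point, then $\psi=\min_{I\in\mathcal F}\psi_I$.*

**Proof.** The function $\varphi$ has an affine minorant on $K$. Hence, for every $c$ and every $\varepsilon>0$, the function $\varphi+\langle c,\cdot\rangle+\varepsilon\|\cdot\|^2$ has a minimizer on $K$. If $I$ is its active set, then $A+2\varepsilon\,\mathrm{Id}$ is positive semidefinite on $Z_I$. There are finitely many index sets, so $I\in\mathcal F$ when $\varepsilon$ is small. Thus
$$\min_{I\in\mathcal F}\psi_I(c)\le\varphi(v)+\langle c,v\rangle+\varepsilon\|v\|^2\qquad\forall v\in K.$$
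Letting $\varepsilon\to0$ gives $\min_I\psi_I\le\psi$. The reverse inequality follows from $K_I\subset K$. □

**Lemma 2.2.** *For $I\in\mathcal F$, the set $\{\psi_I>-\infty\}$ is a finite union of polyhedra $\Gamma_{IJ}$, on each of which $\psi_I$ agrees with a concave quadratic $\theta_J$. For rational data, each $\theta_J$ and each inequality defining $\Gamma_{IJ}$ can be taken rational and of polynomial size.*

**Proof.** For $J\supset I$ with $K_J\neq\emptyset$, let $\Gamma_{IJ}$ be the set of $c$ for which the linear system
$$v\in K_J,\qquad \nabla\varphi(v)+c+\sum_{i\in J}\lambda_ig_i=0,\qquad\lambda_i\ge0\quad(i\in J\setminus I)$$
has a solution. Since $\varphi$ is convex on $E_I$, such a $v$ minimizes $\varphi+\langle c,\cdot\rangle$ both on $K_I$ and on $E_J$. Conversely, if $\psi_I(c)$ is finite, it is attained [7], and the Karush-Kuhn-Tucker conditions put $c$ in some $\Gamma_{IJ}$.

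Parametrize $E_J$ by $s\mapsto v_0+Bs$, and set $e(c)=B^T(\nabla\varphi(v_0)+c)$. For $c\in\Gamma_{IJ}$, the minimum over $E_J$ is
$$\theta_J(c)=\varphi(v_0)+\langle c,v_0\rangle-\tfrac12\big\langle e(c),(B^TAB)^+e(c)\big\rangle,$$
where $+$ denotes the Moore-Penrose inverse. This quadratic is concave, because $B^TAB$ is positive semidefinite. The size assertions follow from this formula and from the fact that $\Gamma_{IJ}$ is a projection of a rational polyhedron of polynomial size. □

## 3 THE SET OF SADDLE POINTS

In this section, we show that SPP splits into finitely many convex problems in at most $r$ variables. We then prove a converse.

A saddle point $u$ minimizes $f(u,\cdot)$ on $K$. It therefore belongs to one of the polyhedra
$$N_T=\{u\in K_T:\ -\nabla\varphi(u)-Mu\in\operatorname{cone}\{g_i:i\in T\}\}.$$
The zero-sum structure enters through the following lemma.

**Lemma 3.1.** *Let $u_0\in N_T$. Then $\dim M(N_T)\le r$, the function $L$ is constant on $N_T$, and*
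$$\varphi(u)=\varphi(u_0)+\langle Mu,u_0\rangle\qquad\forall u\in N_T. \tag{5}$$

**Proof.** Let $W\subset Z_T$ be the linear space parallel to the affine hull of $N_T$. Then
$$\langle\nabla\varphi(u)+Mu,d\rangle=0\qquad\forall u\in N_T,\ \forall d\in W.$$
Taking differences gives $\langle(A+M)d',d\rangle=0$ for all $d,d'\in W$. The symmetric and skew-symmetric parts of this bilinear form vanish separately, so
$$\langle Ad',d\rangle=\langle Md',d\rangle=0\qquad\forall d,d'\in W.$$
With $d=u_0-u$ we get $f(u,u_0)=\langle\nabla\varphi(u)+Mu,d\rangle+\frac12\langle Ad,d\rangle=0$, which is (5).

The space $MW$ is orthogonal to $W+\ker M$, whose dimension is $\dim MW+\dim\ker M$. Hence $2\dim MW\le\operatorname{rank}M=2r$.

Finally, $\nabla\varphi(u)+Mu=(\nabla_xL,-\nabla_yL)$, and $Z_T$ is the product of a subspace of $\mathbb R^m$ and a subspace of $\mathbb R^n$. So $\nabla L$ is also orthogonal to $Z_T$ at every point of $N_T$, and $L$ is constant there. □

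**Theorem 3.2.** *The set of saddle points of a solvable SPP of rank $r$ is a finite union of sets*
$$\{u\in N:\pi(u)\in C\}, \tag{6}$$
*where $N$ is a polyhedron on which $L$ is constant, $\pi$ is an affine map to some $\mathbb R^k$ with $k\le r$, and $C\subset\pi(N)$ is a convex quadratic set. For rational data, $\pi$ and each inequality defining $N$ or $C$ can be taken rational and of polynomial size. If $r\le1$, the sets (6) are polyhedra.*

**Proof.** By (4), $\psi$ is finite somewhere. Fix a nonempty $N=N_T$ and $u_0\in N$, with $u_0$ rational and of polynomial size if the data are rational. By (4), (5) and Lemma 2.1, a point $u\in N$ is a saddle point exactly when $c=Mu$ satisfies
$$\varphi(u_0)+\langle c,u_0\rangle\le\psi_I(c)\qquad\forall I\in\mathcal F.$$
By Lemma 2.2, this holds exactly when there is a choice $I\mapsto J(I)$ such that
$$c\in\Gamma_{I\,J(I)}\quad\text{and}\quad\varphi(u_0)+\langle c,u_0\rangle-\theta_{J(I)}(c)\le0\qquad\forall I\in\mathcal F.$$
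Each of the finitely many choices defines a convex quadratic subset of $M(N)$. Writing it in affine coordinates on the affine hull of $M(N)$ gives (6), with $k\le r$ by Lemma 3.1. The last assertion holds because a closed convex subset of a line is a polyhedron. □

For the converse, we let the maximizing player choose a tangent plane to one of several convex quadratics. A concave penalty on a polygon enforces the choice.

**Lemma 3.3.** *Let $U\subset\mathbb R^r$ be a nonempty polytope and let $q_1,\dots,q_l$ be convex quadratics. There are a polytope $V\subset\mathbb R^{2r+3}$ containing $0$ and a Lagrangian $L$ of rank $r$, affine in $x$, such that*
$$L(x,0)=0,\qquad\max_{y\in V}L(x,y)=\max\{0,q_1(x),\dots,q_l(x)\}\qquad\forall x\in U. \tag{7}$$
*Moreover, with $C=\{x\in U:q_i(x)\le0\ \forall i\}$, the following statements hold.*

1. *If $C\ne\emptyset$, the problem is solvable and $C$ is the set of optimal $x$.*
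2. *If $C=\{\xi\}$, $\xi$ is interior to $U$, and $\nabla q_i(\xi)\ne0$ for $1\le i\le l$, then $(\xi,0)$ is the only saddle point.*

**Proof.** Put $q_0=0$ and write $q_i(x)=\frac12\langle x,A_ix\rangle+\langle a_i,x\rangle+\alpha_i$. For $0\le i\le l$, $z\in\mathbb R^r$ and $w\in\mathbb R^2$, define
$$P_i(z)=\big(A_iz+a_i,\ \tfrac12\langle a_i,z\rangle+\alpha_i\big),\qquad\delta_i(w)=w_2-2iw_1+i^2.$$
Let $\Pi=\operatorname{co}\{(i,i^2):0\le i\le l\}$. Choose $\rho\ge1$ with $U\subset[-\rho,\rho]^r$, and choose $R$ bounding every $\|P_i(z)-P_j(z)\|_\infty$ on this box.

Let $V$ consist of all $y=(p,t,z,w)\in\mathbb R^r\times\mathbb R\times\mathbb R^r\times\Pi$ with
$$\|z\|_\infty\le\rho\min\{1,w_2\},\qquad\|(p,t)-P_i(z)\|_\infty\le R\,\delta_i(w)\quad(0\le i\le l).$$
Define
$$L(x,y)=\langle p,x-\tfrac12z\rangle+t-\mu(w_2-w_1^2),\qquad\mu=6r\rho R+2.$$

Take $(x,y)\in U\times V$, and let $i$ be an integer nearest to $w_1$. The inequality $|w_1-i|\le\delta_i(w)$ holds at the vertices of $\Pi$, hence on $\Pi$. Since $|w_1-i|\le\frac12$,
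$$w_2-w_1^2=\delta_i(w)-(w_1-i)^2\ge\tfrac12\delta_i(w).$$
If $(p,t)$ is replaced by $P_i(z)$, the expression $\langle p,x-\frac12z\rangle+t$ changes by at most $3r\rho R\,\delta_i(w)$, and it becomes $q_i(x)-\frac12\langle x-z,A_i(x-z)\rangle$. Therefore
$$L(x,y)\le q_i(x)-\tfrac12\langle x-z,A_i(x-z)\rangle-\delta_i(w). \tag{8}$$
The point $0\in V$ gives the value $0$. For $j\ge1$, the point $(P_j(x),x,(j,j^2))\in V$ gives the value $q_j(x)$. This proves (7). If $C\ne\emptyset$, then (7) shows that both sides of (3) are zero, and item 1 follows.

For item 2, let $(\xi,y)$ be a saddle point, so that $L(\xi,y)=0$. By (8), $\delta_i(w)=0$ and $A_iz=A_i\xi$. Hence $p=\nabla q_i(\xi)$. The interior point $\xi$ minimizes the affine function $L(\cdot,y)$, so $p=0$. This forces $i=0$ and $w=0$, and the constraints give $y=0$. □

In particular, the optimal $x$ of a solvable problem of rank two can form a disc. Allowing affine images, we obtain an exact description.

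**Theorem 3.4.** *For a nonempty set $X\subset\mathbb R^k$, the following statements are equivalent:*

(a) *$X$ is an affine image of the set of saddle points of an SPP on polytopes.*

(b) *$X$ is a finite union of affine images of compact convex quadratic sets.*

**Proof.** Theorem 3.2 shows that (a) implies (b).

Assume (b). Passing to graphs of the affine maps and adding zero coordinates, we may suppose that $X$ is a projection of $\bigcup_jC_j$, where $C_j=\{x\in B:q_{ji}(x)\le0\ \forall i\}$ and $B$ is a box. Let $\Lambda$ bound all the $q_{ji}$ on $B$, and let
$$U=\Big\{(x,s):x\in B,\ s\ge0,\ \sum_js_j=1\Big\}.$$
Apply Lemma 3.3 to the convex quadratics $q_{ji}(x)-\Lambda(1-s_j)$, and add the nonnegative term $\sum_js_j(1-s_j)$ to $L$. By (7), both sides of (3) are zero. A point $(x,s)$ is optimal exactly when $s_j=1$ and $x\in C_j$ for some $j$. This proves (a). □

## 4 THE ALGEBRAIC DEGREE OF SADDLE POINTS

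In this section, all data are rational. We begin with the upper bound. The deformation used below is standard in real algebraic geometry [1], and an argument with real conjugates appears for one variable in [16, Appendix C].

**Lemma 4.1.** *A nonempty convex quadratic set $C\subset\mathbb R^k$ with rational data contains a point of odd degree at most $3^k$. The bound improves to $1$ for $k=1$ and to $3$ for $k=2$.*

**Proof.** Write $C=\{q_i\le0\ \forall i\}$, and let $I$ index the $q_i$ that vanish identically on $C$. By averaging, some $x^0\in C$ satisfies all the other inequalities strictly. The convex set $E=\{q_i\le0\ \forall i\in I\}$ agrees with $C$ near $x^0$, so $E\subset\operatorname{aff}C$. The $q_i$ with $i\in I$ vanish on $\operatorname{aff}C$. Hence
$$E=\operatorname{aff}C=\{q_i=0\ \forall i\in I\}.$$
Choose $\dim E$ coordinates that parametrize $E$, and fix them at rational values close to those of $x^0$. We obtain a point $\xi\in C$ which is the only real common zero of a finite family $\mathcal Q$ of rational quadratics.

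Put $p_\varepsilon=\sum_{q\in\mathcal Q}q^2+\varepsilon\sum_jx_j^4$. For $\varepsilon>0$ this polynomial has a minimizer $x^\varepsilon\in\mathbb R^k$. The inequality $p_\varepsilon(x^\varepsilon)\le\varepsilon\sum_j\xi_j^4$ shows that $x^\varepsilon\to\xi$ as $\varepsilon\to0$.

Let $\Delta\in\mathbb Q[\varepsilon]$ be the resultant of the cubic parts of the partial derivatives of $p_\varepsilon$. It is nonzero for large $\varepsilon$. Whenever $\Delta(\varepsilon)\ne0$, Bézout's Theorem gives at most $3^k$ complex critical points. Let $Y$ be the closure of
$$\{(\varepsilon,x)\in\mathbb C^{k+1}:\ \varepsilon\Delta(\varepsilon)\ne0,\ \nabla p_\varepsilon(x)=0\}.$$
This is an algebraic set over $\mathbb Q$, of dimension at most one, containing $(0,\xi)$.

Each point of $Y$ with $\varepsilon=0$ lies on an irreducible curve in $Y$ on which $\varepsilon$ is not constant. By the open mapping theorem, each neighbourhood of that point meets all nearby fibres of $Y$. So the fibre over $0$ has at most $3^k$ points. It is invariant under the automorphisms of $\mathbb C$, and hence $\xi$ has degree at most $3^k$.

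A real conjugate of $\xi$ is a common zero of $\mathcal Q$, so it equals $\xi$. The other conjugates come in complex pairs, and the degree is odd. For $k=1$ it is also at most two, so it is one.

For $k=2$, let $g$ be the greatest common divisor of $\mathcal Q$. If $g$ is constant, there are at most four complex common zeros, so the degree is at most three. The polynomial $g$ cannot have degree one, since there is no real line of common zeros. If $g$ has degree two, then $\xi$ is its only real zero, and $g$ has constant sign on $\mathbb R^2\setminus\{\xi\}$. Then $\xi$ is the only solution of the rational linear system $\nabla g=0$. □

**Theorem 4.2.** *A solvable SPP of rank $r$ with rational data has a rational value, and it has a saddle point of odd degree at most $3^r$. The bound improves to $1$ for $r=1$ and to $3$ for $r=2$.*

**Proof.** Take a nonempty set (6). The polyhedron $N$ contains a rational point and $L$ is constant on $N$, so the value is rational. Choose $\xi\in C$ by Lemma 4.1. The linear system $u\in N$, $\pi(u)=\xi$ is feasible and has coefficients in $\mathbb Q(\xi)$. It therefore has a solution $\bar u$ over that field. This is a saddle point, and $\mathbb Q(\bar u)=\mathbb Q(\xi)$. □

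Thus the number $\sqrt2$, which occurs in the example of [6], cannot belong to the field of a unique saddle point. Roots of odd order do occur, as the following cyclic system will show.

**Lemma 4.3.** *For every $r\ge2$ there are $r+2$ strictly convex quadratics on $\mathbb R^r$, with coefficients in $\frac12\mathbb Z$ of absolute value $O(r^3)$, which are simultaneously nonpositive at exactly one point $\xi$. This point lies in $[1,2)^r$, has degree $D_r$, and satisfies $\xi_1=2^{1/D_r}$.*

**Proof.** Put $\nu=r+1$, $D=D_r$ and $e_i=(1-(-2)^i)/3$ for $i\ge0$. These integers satisfy
$$e_0=0,\qquad e_1=1,\qquad2e_i=e_{i+1}+e_{i+2},\qquad e_{i+\nu}-e_i=\pm2^iD.$$
Let $\xi_i=2^{\{e_i/D\}}\in[1,2)$, where braces denote the fractional part. This sequence has period $\nu$, so we read indices modulo $\nu$. We have $\xi_0=1$, and $\xi=(\xi_1,\dots,\xi_r)$ generates $\mathbb Q(2^{1/D})$. This field has degree $D$ by Eisenstein's criterion.

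The number $c_i=\xi_i^2/(\xi_{i+1}\xi_{i+2})$ is an integer power of $2$ lying in $(\frac14,4)$. Hence $c_i\in\{\frac12,1,2\}$. With the convention $x_0=1$, the rational quadratics
$$G_i(x)=x_i^2-c_ix_{i+1}x_{i+2}\qquad(0\le i\le r)$$
vanish at $\xi$. Substituting $s_i=x_i/\xi_i$ gives
$$G:=\sum_i\xi_i^{-2}G_i=\sum_i(s_i^2-s_{i+1}s_{i+2})=\frac12\sum_i(s_i-s_{i+1})^2. \tag{9}$$
Since $s_0=1$, the function $G$ is positive except at $\xi$. Its coefficients are irrational, so we surround it by rational combinations of the $G_i$.

For $d\in\mathbb R^r$, put $d_0=0$ and $\sigma_i=d_i/\xi_i$. The Cauchy-Schwarz inequality gives $\sigma_j^2\le r\sum_i(\sigma_i-\sigma_{i+1})^2$ for each $j$. So the homogeneous quadratic part of $G$ at $d$ is at least $\|d\|^2/(8r^2)$. On the other hand, the homogeneous quadratic part of any combination $\sum_i\eta_iG_i$ has absolute value at most $3\|\eta\|_\infty\|d\|^2$.

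Let $H=24\nu^3$ and $q=\sum_i\lfloor H\xi_i^{-2}\rfloor G_i$. Consider the $r+2$ quadratics
$$q,\qquad q+\nu G_0,\quad\dots,\quad q+\nu G_r. \tag{10}$$
They vanish at $\xi$ and have coefficients of the required kind. Each differs from $HG$ by a combination with $\|\eta\|_\infty\le\nu$. Each is therefore strictly convex, because $H/(8r^2)>3\nu$.

Finally, with $\omega_i=\{H\xi_i^{-2}\}/\nu$,
$$HG=\Big(1-\sum_i\omega_i\Big)q+\sum_i\omega_i\,(q+\nu G_i)$$
is a convex combination of the functions (10). If they are all nonpositive at $x$, then $G(x)\le0$, and so $x=\xi$. □

**Theorem 4.4.** *For every $r\ge2$ there is an SPP of rank $r$, with $U=[0,2]^r$, a polytope $V\subset\mathbb R^{2r+3}$ and $L$ affine in $x$, such that:*

1. *it has $O(r^2)$ inequalities, and all data are integers bounded by a polynomial in $r$;*
2. *it has exactly one saddle point;*
3. *this saddle point has degree $D_r$, and its first coordinate is $2^{1/D_r}$.*

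**Proof.** Apply Lemma 3.3 to the quadratics (10). The point $\xi$ is interior to $U$. None of the gradients vanishes at $\xi$, because a strictly convex rational quadratic has a rational minimizer. Thus $(\xi,0)$ is the only saddle point. We may take $\rho=2$ and an integer $R$ bounded by a polynomial in $r$. Multiplying $L$ and the inequalities by $4$ clears all denominators. □

By Theorems 4.2 and 4.4, the worst-case degree is $2^{\Theta(r)}$. Since $r\le(m+n)/2$, it is also $2^{\Theta(m+n)}$ as a function of the total number of variables.

### 4.1 An explicit example and an application to mixed-integer games

For $r=2$ there is a smaller example. Its solution is the point $\xi=(\alpha,\alpha^2)$ with $\alpha=2^{1/3}$, which is isolated by a cubic inequality in [3, Example 2.1]. Put
$$(\sigma_1,\sigma_2,\sigma_3)=(x_1,\ x_2,\ x_2-x_1),\qquad(\ell_1,\ell_2,\ell_3)=(-x_2,\ -2x_1,\ 4-2x_1-x_2).$$

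**Proposition 4.5.** *Let $U=\{0\le x_1\le x_2\le2\}$ and $V=\{(\lambda,z)\in\mathbb R^6:0\le z_i\le2\lambda_i\le2\}$. The only saddle point of*
$$L=\sum_{i=1}^3\big[\,2\sigma_i(x)z_i-z_i^2+\lambda_i\ell_i(x)-4\lambda_i(1-\lambda_i)\,\big]$$
*is $(\xi,0)$. The same holds under the additional restriction $\lambda\in\{0,1\}^3$.*

**Proof.** Put $q_i=\sigma_i^2+\ell_i$, and write $z_i=\lambda_i\zeta_i$ with $\zeta_i\in[0,2]$. The $i$-th summand equals
$$\lambda_iq_i(x)-\lambda_i(\sigma_i(x)-\zeta_i)^2-\lambda_i(1-\lambda_i)(4-\zeta_i^2).$$
As $\sigma_i(U)\subset[0,2]$, in both versions $\max_yL(x,y)=\sum_i\max\{0,q_i(x)\}$, while $L(x,0)=0$. All the $q_i$ vanish at $\xi$, and
$$(2\alpha-1)q_1+(\alpha^2-1)q_2+q_3=4G, \tag{11}$$
where $G$ is given by (9) for $r=2$. So the value is zero, and $\xi$ is the only optimal $x$.

Since $\sigma_i(\xi)<2$, a best reply to $\xi$ has $\lambda\in\{0,1\}^3$ and $z_i=\lambda_i\sigma_i(\xi)$. At a saddle point, $\nabla_xL=\sum_i\lambda_i\nabla q_i(\xi)$ must vanish, because $\xi$ is interior to $U$. The first two gradients are independent. So the only linear relation among the three, up to scaling, is the one obtained from (11). It is not proportional to a nonzero binary vector, and hence $\lambda=0$ and $z=0$. □

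For binary $\lambda$, the terms $\lambda_i(1-\lambda_i)$ can be deleted, and each player then has a convex cost. The negative result of [6, Section 4] for three players therefore already holds for two players and zero-sum payoffs.

## 5 THE COMPLEXITY OF THE EXISTENCE CONDITION

Let $\mathrm{SAD}_r$ be the problem of deciding whether an SPP with rational data, on polytopes and of rank at most $r$, is solvable. Equivalently, it asks whether (3) holds. For $r=0$ the answer is always yes. Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ and $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$.

The lower bounds use the concave penalty of [13]. They also encode binary vectors as points on a parabola, an idea from [11].

**Lemma 5.1.** *$\mathrm{SAD}_1$ is $\Delta_2^p$-hard, and $\mathrm{SAD}_2$ is $\Sigma_2^p$-hard.*

**Proof.** We first show that it suffices to construct binary games. Let $U\subset[0,1]^m$ and $V\subset[0,1]^n$ contain binary points and be defined by inequalities with coefficients in $\{0,\pm1\}$ and integer right sides. Put $\kappa(x)=\sum_ix_i(1-x_i)$.

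Every $x\in U$ has a binary $\hat x\in U$ with $\|x-\hat x\|_1\le2m\,\kappa(x)$. Indeed, rounding moves $x$ by at most $2\kappa(x)$ in this norm. If it moves $x$ by less than $1$, the rounded point is feasible. Otherwise $\kappa(x)\ge\frac12$, and any binary point of $U$ will do. The same holds for $V$.

Let $L_0$ be a Lagrangian with Lipschitz constant $\Lambda$ for $\|\cdot\|_1$ on the unit cube, and put
$$L=L_0+2(m+n)\Lambda\,(\kappa(x)-\kappa(y)).$$
Then $L(\hat x,y)\le L(x,y)\le L(x,\hat y)$. Hence both sides of (3) equal the corresponding values of $L_0$ on binary points. The rank is unchanged. In the rest of the proof all variables are binary, and $s(\alpha)=\sum_i2^{i-1}\alpha_i$.

*Rank one.* Given a satisfiable formula in conjunctive normal form, it is $\Delta_2^p$-complete to decide whether the largest value $s_{\max}$ of $s(\alpha)$ over satisfying assignments is odd [8]. (Satisfiability can be ensured by admitting the assignment $\alpha=0$.)

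The minimizer chooses a satisfying $\alpha$ and $x_+,x_-$ with $x_++x_-=1-\alpha_1$. The maximizer chooses $y_+,y_-$. Let
$$L_0=-s(\alpha)+(x_+-x_-)(y_+-y_-).$$
The sup-inf is $-s_{\max}$, and the inf-sup is $\min_\alpha[-s(\alpha)+1-\alpha_1]$. They agree exactly when $s_{\max}$ is odd.

*Rank two.* Given $\Phi(\alpha,\beta)$ in conjunctive normal form, it is $\Sigma_2^p$-complete to decide whether some $\alpha$ makes $\Phi(\alpha,\cdot)$ unsatisfiable [18].

The minimizer chooses $\alpha$ together with the products $\alpha_{ij}=\alpha_i\alpha_j$ for $i<j$. These are enforced by
$$\alpha_{ij}\le\alpha_i,\qquad\alpha_{ij}\le\alpha_j,\qquad\alpha_i+\alpha_j-\alpha_{ij}\le1.$$
Then $s(\alpha)^2$ equals a linear form $s_2(x)$ in the minimizer's variables.

The maximizer chooses $\alpha'$ and its products, so that $s(\alpha')^2=s_2(y)$, and also chooses $\beta$ and a bit $e$. We require $\alpha_i'\le e$ for all $i$, and that the sum of the literals in each clause of $\Phi(\alpha',\beta)$ be at least $e$. The Lagrangian
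$$L_0=e-e\,s_2(x)+2s(\alpha)s(\alpha')-s_2(y)$$
has rank at most two. It equals $0$ if $e=0$, and $1-(s(\alpha)-s(\alpha'))^2$ if $e=1$.

The sup-inf is $0$, since the maximizer can take $e=0$ and the minimizer can answer with $\alpha\ne\alpha'$. The inf-sup is $0$ if some $\Phi(\alpha,\cdot)$ is unsatisfiable, and is $1$ otherwise. □

By Theorem 4.4, the matching upper bound cannot be obtained by guessing a rational saddle point. We guess an implicit description instead.

**Lemma 5.2.** *For every fixed $r$, $\mathrm{SAD}_r$ belongs to $\Sigma_2^p$.*

**Proof.** Suppose that the instance is solvable. Take a nonempty set (6), and let $\xi$ be the point of least norm in $C\subset\mathbb R^k$. Apply Helly's Theorem to the inequalities defining $C$ and the open ball $\{\|x\|<\|\xi\|\}$. It shows that $\xi$ is also the point of least norm for a subsystem of at most $k+1$ inequalities. This subsystem describes $\xi$ and has polynomial size.

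Feasibility of such a subsystem, and the sign of a given quadratic at its point of least norm, are expressed by first-order formulas in the coefficients. These formulas depend only on $k\le r$. By Tarski's quantifier elimination [1], they are equivalent to fixed Boolean combinations of polynomial inequalities. They can therefore be evaluated in polynomial time.

Call a vector *short* if it is given as a rational affine function of $\xi$ of polynomial size. By Cramer's rule, a feasible linear system with rational rows of polynomial size and short right sides has a short solution. In particular, the system $u\in N$, $\pi(u)=\xi$ yields a short saddle point.

Now let $\xi$ be described by any feasible system of this form, and suppose that a short $u\in K$ is not a saddle point. Let $J$ be the active set of a minimizer of $f(u,\cdot)$ on the polytope $K$. That minimizer solves the linear system
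$$v\in K_J,\qquad\nabla\varphi(v)+Mu\perp Z_J,$$
and $f(u,\cdot)$ is constant on the solutions of this system. So some short $v\in K$, with a larger polynomial size bound, satisfies $f(u,v)<0$.

Thus the instance is solvable exactly when there exist a description of $\xi$ and a short $u\in K$ such that $f(u,v)\ge0$ for all short $v\in K$. This is a $\Sigma_2^p$ condition. □

**Lemma 5.3.** *$\mathrm{SAD}_1$ belongs to $\Delta_2^p$.*

**Proof.** Write $\langle y,Sx\rangle=\sigma(x)\tau(y)$ with rational linear forms $\sigma,\tau$. Our algorithm makes polynomially many steps and accepts only after finding a saddle point. It is therefore enough to analyse it on solvable instances.

Such an instance has a rational saddle point of polynomial size. To see this, take a nonempty set (6). If $k=0$, the claim is clear. If $k=1$, then $C$ is a compact interval whose endpoints are roots of nonzero rational quadratics of polynomial size. If $C$ is a single point, that point is rational by Lemma 4.1, and so has polynomial size. Otherwise root separation provides a rational point of polynomial size in $C$. In either case the point lifts to $N$.

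Fix such a saddle point $(x^*,y^*)$, and put $s^*=\sigma(x^*)$ and $t^*=\tau(y^*)$. Each of these numbers can be recovered from polynomially many comparisons, by bisection and continued fractions [15, Chapter 6].

With an NP oracle we can minimize a rational quadratic over a rational polytope [19]. We can also minimize a linear form over those minimizers that satisfy one more linear inequality. Indeed, these minimizers form a finite union of polytopes, each of polynomial size, so this problem too has a solution of polynomial size whenever it is feasible.

*First stage.* Given a trial number $t$, find $x$ minimizing $a+t\sigma$, and put $s=\sigma(x)$. Then find $y$ minimizing $b-s\tau$, and put $t'=\tau(y)$. Comparing with the optimality of $x^*$ and $y^*$ gives
$$(t-t^*)(s-s^*)\le0,\qquad(s-s^*)(t'-t^*)\ge0.$$
Unless $t=t^*$ or $s=s^*$, the sign of $t'-t$ is therefore the sign of $t^*-t$. Run the search for $t^*$ with this rule, recording every $s$ and $t$ encountered and the final output. The resulting list has polynomial length and contains $s^*$ or $t^*$.

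*Second stage.* We try each entry of the list. By symmetry between the players, it suffices to treat the case where the entry is $t^*$. Find $\bar y$ minimizing $b$ on $\{y\in V:\tau(y)=t^*\}$. Then $L(\cdot,\bar y)=L(\cdot,y^*)$.

Given a trial number $s_0$, consider the minimizers of $L(\cdot,\bar y)$ on $U$ that satisfy $\sigma\ge s_0$. If there is none, then $s^*<s_0$. Otherwise choose one, $x$, with least $s=\sigma(x)$, and compute a best reply $y$ to $x$. If $L(x,y)=L(x,\bar y)$, then $(x,\bar y)$ is a saddle point. If not, then
$$L(x,y)-L(x,\bar y)>0\ge L(x^*,y)-L(x^*,\bar y),$$
and so
$$(s-s^*)(\tau(y)-t^*)>0. \tag{12}$$
This tells us whether $s^*>s$ or $s^*<s$. In the first case $s^*>s_0$. In the second, the minimality of $s$ gives $s^*<s_0$.

Hence bisection either finds a saddle point or recovers $s^*$. The trial $s_0=s^*$ then gives $s=s^*$, which excludes (12), and a saddle point is found. □

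Combining Lemmas 5.1, 5.2 and 5.3, we obtain the classification.

**Theorem 5.4.** *$\mathrm{SAD}_1$ is $\Delta_2^p$-complete. For every fixed $r\ge2$, $\mathrm{SAD}_r$ is $\Sigma_2^p$-complete.*

**Corollary 5.5.** *On rational polytopes, condition (3) can be tested in polynomial time with an oracle for indefinite quadratic programming when the rank is at most one. For rank at most two this is impossible, unless the polynomial hierarchy collapses to $\Delta_2^p$.*

**Proof.** The decision version of quadratic programming is NP-complete [11, 19]. Such tests therefore decide exactly the problems in $\Delta_2^p$, and Theorem 5.4 applies. □

## REFERENCES

[1] BASU S, POLLACK R & ROY M-F. 2006. Algorithms in Real Algebraic Geometry, 2nd ed. Springer, Berlin.

[2] BERNASCONI M, CASTIGLIONI M, CELLI A & HOLLENDER A. 2026. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000.

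[3] BIENSTOCK D, DEL PIA A & HILDEBRAND R. 2020. Complexity, exactness, and rationality in polynomial optimization. arXiv:2011.08347.

[4] CARVALHO M, LODI A & PEDROSO JP. 2018. Existence of Nash equilibria on integer programming games, in Operational Research, Springer Proceedings in Mathematics & Statistics, **223**: 11–23.

[5] COTTLE RW, PANG JS & STONE RE. 1992. The Linear Complementarity Problem. Academic Press, Boston.

[6] DUGUET A, HARKS T, SCHMIDT M & SCHWARZ J. 2026. When do mixed-integer games admit rational equilibria? arXiv:2606.16311.

[7] FRANK M & WOLFE P. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, **3**: 95–110.

[8] KRENTEL MW. 1988. The complexity of optimization problems. *Journal of Computer and System Sciences*, **36**: 490–509.

[9] LEE GM, TAM NN & YEN ND. 2005. Quadratic Programming and Affine Variational Inequalities: A Qualitative Study. Springer, New York.

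[10] ORZECH E & RINARD M. 2026. Nash equilibria with derangement degree probabilities. arXiv:2605.27257.

[11] PARDALOS PM & VAVASIS SA. 1991. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, **1**: 15–22.

[12] PLUTENKO DO. 2026. Quadratic programming over linearly ordered fields: decidability and attainment of optimal solutions. arXiv:2601.17969.

[13] RAGHAVACHARI M. 1969. On connections between zero-one integer programming and concave programming under linear constraints. *Operations Research*, **17**: 680–684.

[14] ROCKAFELLAR RT & WETS RJ-B. 1998. Variational Analysis. Springer, Berlin.

[15] SCHRIJVER A. 1986. Theory of Linear and Integer Programming. Wiley, Chichester.

[16] SLOT L, STEURER D & WIEDMER M. 2025. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440.

[17] SOSA W. 2013. From Weierstrass to Ky Fan theorems and existence results on optimization and equilibrium problems. *Pesquisa Operacional*, **33**(2): 199–215.

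[18] STOCKMEYER LJ. 1976. The polynomial-time hierarchy. *Theoretical Computer Science*, **3**: 1–22.

[19] VAVASIS SA. 1990. Quadratic programming is in NP. *Information Processing Letters*, **36**: 73–77.
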